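# Sharp limits on persistence in stationary quantile GARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile GARCH(1,1) model of Zhu, Tan, Zheng and Li lets the ARCH coefficient $\alpha$ and the persistence coefficient $\beta$ depend on the quantile level, and comes with a sufficient condition for strict stationarity. This paper studies how much persistence could be gained by improving that condition. Let $m(a)$ be the integral of $1/\log(1/\beta)$ over the levels at which $|\alpha|\ge a$. Without any moment assumption, stationarity forces $m(a)\le 1+1/a$. For $a>1$ it also forces $m(a)\log a\le j_0^2/4$, where $j_0$ is the first positive zero of the Bessel function $J_0$. This constant is optimal: we construct stationary models that approach it as $a\to\infty$. We then compare the supremum of $m(a)$ over all stationary models with its supremum under the known condition. The ratio tends to one as $a\to0$, and its supremum over $a$ is exactly $ej_0^2/4\approx3.93$. A version of the Bessel bound for solutions with a finite moment of order $s$ is sharp when $a\to\infty$ with $s\log a$ fixed.

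## 1 Introduction

Inference for the conditional heteroscedastic models of Engle (1982) and Bollerslev (1986) usually starts from a strictly stationary solution. For GARCH(1,1), Nelson (1990) found an explicit criterion for its existence. For higher orders, Bougerol and Picard (1992) gave a criterion in terms of a Lyapunov exponent, which is rarely explicit. ARCH($\infty$) models with a nonrandom lag profile were treated by Giraitis et al. (2000), Kazakevičius and Leipus (2002) and Douc et al. (2008).

Building on the quantile autoregression of Koenker and Xiao (2006), Zhu et al. (2023) introduced the quantile GARCH(1,1) model
$$y_t=\omega(U_t)+\alpha(U_t)\sum_{j=1}^\infty\beta(U_t)^{j-1}|y_{t-j}|.\tag{1.1}$$
Here the $U_t$ are independent and uniform on $(0,1)$. The functions $\omega$ and $\alpha$ are nondecreasing and vanish at $1/2$, and $\beta$ takes values in $[0,1)$. Write $(A,B,C)=(|\omega(U)|,|\alpha(U)|,\beta(U))$. By their Theorem 2.1, a strictly stationary solution with $E|y_t|^s<\infty$ exists if, for some $s\in(0,1]$,
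$$EA^s<\infty\qquad\text{and}\qquad E\frac{B^s}{1-C^s}<1.\tag{1.2}$$
Their condition for $s>1$ implies (1.2) with $s=1$. Their estimation theory assumes stationarity, so it matters how many stationary models lie outside (1.2).

The closest results in the opposite direction are those of Maillard and Wintenberger (2022) on nonnegative random-coefficient AR($\infty$) models. For $0<s<1$, their Theorem 1.2 shows that a finite moment of order $s$ requires $\sum_j\{E(BC^{j-1})^s\}^{1/s}<1$. They also give criteria based on pairs of paths, which are exact at order two. These results concern moments, and do not rule out stationary solutions without moments. To our knowledge, no sharp explicit limit on quantile-dependent persistence has been published.

We measure persistence by the memory length $H=1/\log(1/C)$, with $H=0$ when $C=0$. Thus $H\log2$ is the half-life of the lag weights. For $a>0$, define the *tail memory*
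$$m(a)=E[H\,I(B\ge a)]=\int_{\{|\alpha(\tau)|\ge a\}}\frac{d\tau}{\log\{1/\beta(\tau)\}}.$$

The paper makes three contributions. The first is a necessary condition for arbitrary coefficient functions. Stationarity alone implies $E[H\min(B,b)]\le1+b$ for every $b>0$. In particular, if $|\alpha|\le b$, the threshold $1$ in (1.2) at $s=1$ cannot be raised above $1+2b$ for any choice of $\beta$.

The second is the optimal constant for large ARCH coefficients. Every stationary model satisfies
$$m(a)\log a\le j_0^2/4=1.4457\ldots\qquad(a>1),\tag{1.3}$$
and the constant cannot be lowered. Condition (1.2) allows at most $1/e$ on the right side, and a constant $\beta$ allows at most $1$. We extend (1.3) to solutions with a prescribed moment, and find the exact largest factor by which the tail memory permitted by (1.2) can be exceeded.

The third is a new sufficient condition. For $|\alpha|\in\{0,a\}$ and $a\to\infty$, it raises $1/e$ to $1$ simultaneously for all $\beta$ that have a fixed positive lower bound and satisfy $\sup\beta<1$. In this regime the loss of stationarity occurs between $1$ and $j_0^2/4$, and both endpoints are best possible.

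The proofs use homogeneous test functions, a familiar device for bounding Lyapunov exponents; see Protasov and Jungers (2012). The work lies in finding the functions. One is built from gamma variables. It uses the decomposition of Lawrance (1982) and the beta–gamma independence behind many solvable random recursions (Chamayou and Letac, 1991). The other is built from iterated M/G/1 waiting times. Passing to a hierarchical max-type recursion is in the spirit of Derrida and Retaux (2014); see also Hu et al. (2020). Our recursion is a different one, and we use no result about theirs.

Section 2 formulates the extremal problem. Sections 3 and 4 state the general bounds and the optimal constants, Section 5 gives numerical illustrations, and Section 6 concludes. Proofs are in the Appendix. We write $I(\cdot)$ for an indicator, $x^+=\max(x,0)$, and $\to_d$ for convergence in distribution. The letter $\zeta$, with or without a subscript, denotes a standard exponential variable.

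## 2 Persistence in the quantile GARCH(1,1) model

### 2.1 Motivation

Let $(A_t,B_t,C_t)$ be the value of $(A,B,C)$ at $U_t$. Model (1.1) is equivalent to $y_t=\operatorname{sgn}(U_t-1/2)|y_t|$ together with
$$|y_t|=A_t+\sum_{j=1}^\infty B_tC_t^{j-1}|y_{t-j}|.\tag{2.1}$$
We assume throughout that $P(A>0)>0$.

If $\beta\equiv c$, then $h_t=\sum_{j\ge0}c^j|y_{t-j}|$ obeys the scalar recursion $h_t=(c+B_t)h_{t-1}+A_t$. Stationarity is then governed by the sign of $E\log(c+B)$, as in Nelson (1990). The supremum of $m(a)$ over stationary models with constant $\beta$ is therefore $1/\log(1+a)$.

When $\beta$ varies, each new draw $C_t$ reweights the entire past, and the state needs one coordinate for every value of $\beta$. A bound valid for all $\beta$ must therefore be free of the dimension.

### 2.2 The extremal problem

We say that a model has property $\mathrm S(0)$ if it has a strictly stationary, almost surely finite solution. For $s>0$, it has property $\mathrm S(s)$ if some such solution satisfies $E|y_t|^s<\infty$. Our necessary conditions do not require the solution to be causal. The solutions that we construct are causal.

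Let $m^*(a)$ be the supremum of $m(a)$ over all models with property $\mathrm S(0)$. Let $m^\circ(a)$ be its supremum over the models satisfying (1.2) for some $s\in(0,1]$.

Since $1/(1-C^s)\ge H/s$, condition (1.2) implies $m(a)<sa^{-s}$. This value is approached by taking $B\in\{0,a\}$ and a constant $\beta$ close to one. Hence
$$m^\circ(a)=\max_{0<s\le1}sa^{-s}=\begin{cases}1/a,&a\le e,\\ 1/(e\log a),&a\ge e.\end{cases}\tag{2.2}$$
The ratio $m^*(a)/m^\circ(a)$ measures how much more tail memory a perfect stationarity criterion would allow.

## 3 General bounds

### 3.1 A necessary condition

**Theorem 3.1.** *Suppose that $\mathrm S(s)$ holds for some $s\in[0,1]$. Then, for every $b>0$,*
$$E\big[H\min\{B,\ b^{1-s}B^s\}\big]\le1+(1-s)b,\tag{3.1}$$
*where the minimum is $\min\{B,b\}$ if $s=0$. In particular, $\mathrm S(0)$ implies $m(a)\le1+1/a$ for all $a>0$.*

Suppose that $|\alpha|\le b$. Since $1/(1-C)\le H+1$, stationarity implies
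$$E\frac B{1-C}\le1+b+EB\le1+2b.\tag{3.2}$$
For small ARCH coefficients, therefore, little can be gained over (1.2), even if all moments are given up.

**Remark 3.1 (Comparison with the moment criterion).** Take $\beta\equiv c$, and let $B=a$ with probability $p$ and $B=0$ otherwise. For $s<1$, the series of Maillard and Wintenberger quoted in Section 1 equals $ap^{1/s}/(1-c)$. It tends to zero as $c\to1$ with $m(a)$ held at any fixed value. That criterion therefore puts no bound on the tail memory.

**Remark 3.2 (Lipschitz persistence functions).** Suppose that $\beta$ is Lipschitz on $(0,1)$ and that $\alpha(\tau)\ne0$ for $\tau\ne1/2$. If $\sup\beta=1$, then $H$ is not integrable near one endpoint of $(0,1)$, and $m(a)=\infty$ for some $a>0$. Stationarity thus forces $\sup\beta<1$, however small $\alpha$ is.

### 3.2 A sufficient condition

The test function behind Theorem 3.1 also gives a bound in the other direction.

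**Theorem 3.2.** *Let $s\in(0,1]$ and $EA^s<\infty$. Suppose that $B\le a$, that $p=P(B>0)\in(0,1)$, and that $0<c_*\le C\le c^*<1$ on $\{B>0\}$. Put $v=E[H\,I(B>0)]/(1-p)$. If*
$$\Big(\frac a{c_*}\Big)^s<\frac{\Gamma(1+s)\Gamma(v)}{\Gamma(v+s)},\tag{3.3}$$
*then $\mathrm S(s)$ holds.*

Condition (3.3) does not involve $c^*$. For small $s$ and $v$, its right side is close to $1+s/v$ in ratio. By comparison, when $B\in\{0,a\}$, condition (1.2) requires $a^s<s/m(a)$. Corollary 4.2 shows that the extra term $1$ is the best possible uniform gain as $a\to\infty$.

## 4 The optimal constants

### 4.1 An upper bound and matching examples

Put $\kappa(0)=\kappa_0=j_0^2/4$. For $\theta>0$, let $\kappa(\theta)$ be the solution $x\in(0,\kappa_0)$ of
$$\int_0^xe^{-v/\theta}J_0(2\sqrt v)\,dv=\theta e^{-\theta}.\tag{4.1}$$
Lemma B.4 shows that it exists and is unique.

**Theorem 4.1.** *Suppose that $\mathrm S(s)$ holds for some $s\ge0$. Then*
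$$m(a)\log a\le\kappa(s\log a)\qquad\text{for every }a>1.$$

**Theorem 4.2.** *Let $\theta\ge0$ and $0<x<\kappa(\theta)$. There is $a_0$ such that, for every $a\ge a_0$ and every $c_*\in(0,1)$, some model (1.1) has the following properties:*

1. *$\omega(\tau)=\tau-1/2$ and $|\alpha|\in\{0,a\}$;*
2. *$\beta$ takes finitely many values in $[c_*,1)$ and is a nondecreasing function of $|\tau-1/2|$;*
3. *$m(a)\log a>x$;*
4. *$\mathrm S(s)$ holds for some $s>\theta/\log a$.*

Properties 1 and 2 make the right side of (1.1) strictly increasing in $U_t$, so the conditional quantiles of these examples do not cross. The functions $\alpha$ and $\beta$ can also be made Lipschitz by lowering $|\alpha|$ and $\beta$ on short intervals. Properties 3 and 4 survive this change, because the impulse response used in the proof is monotone in $B$ and $C$.

**Remark 4.1 (Origin of the Bessel function).** Informally, the examples use many widely separated memory lengths. A shock with long memory acts on the peak of the burst created by all faster shocks. On a logarithmic scale, each new memory length adds to this peak the waiting time of a queue whose service time is the previous peak. If each length contributes $\delta$ to $m(a)\log a$, the probability that the first $k$ queues are all empty is the Laguerre polynomial $L_k(\delta)$. It tends to $J_0(2\sqrt x)$ as $\delta\to0$ and $k\delta\to x$. Theorem 4.1 says that no other arrangement of memory lengths can carry more.

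### 4.2 How far the known condition can be improved

**Corollary 4.1.** *For every $a>0$,*
$$1\le m^*(a)\log(1+a)\le1.85.$$
*The middle expression tends to $1$ as $a\to0$ and to $j_0^2/4$ as $a\to\infty$. Moreover,*
$$\lim_{a\to0}\frac{m^*(a)}{m^\circ(a)}=1,\qquad \sup_{a>0}\frac{m^*(a)}{m^\circ(a)}=\lim_{a\to\infty}\frac{m^*(a)}{m^\circ(a)}=\frac{ej_0^2}4=3.930\ldots$$

Corollary 4.1 concerns the most favorable persistence function. The next result concerns the least favorable one. Put $\kappa_*(\theta)=\theta/(e^\theta-1)$, with $\kappa_*(0)=1$.

**Corollary 4.2.** *Fix $\theta\ge0$, $x>0$ and $c_*\in(0,1)$, and put $s=\theta/\log a$. Consider the models with bounded $\omega$, $|\alpha|\in\{0,a\}$, $\beta\ge c_*$, $\sup\beta<1$ and $m(a)\log a=x$.*

1. *If $x<\kappa_*(\theta)$, then for all large $a$ every such model has property $\mathrm S(s)$.*
2. *If $x>\kappa_*(\theta)$, then for all large $a$ those with $\beta\equiv c_*$ do not have it.*

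## 5 Numerical illustrations

Table 1 compares three thresholds for $m(a)\log a$ when $|\alpha|\in\{0,a\}$, $a\to\infty$, and a moment of order $\theta/\log a$ is required. The first row corresponds to stationarity alone. Condition (1.2) may be applied at any higher order, so its threshold is $\sup_{\eta\ge\theta}\eta e^{-\eta}$.

**Table 1.** Limiting thresholds, rounded to two decimals.

| $\theta$ | Condition (1.2) | Least favorable $\beta$: $\kappa_*(\theta)$ | Most favorable $\beta$: $\kappa(\theta)$ |
|---|---|---|---|
| 0 | 0.37 | 1.00 | 1.45 |
| 1 | 0.37 | 0.58 | 0.72 |
| 2 | 0.27 | 0.31 | 0.35 |

For coefficients of the size seen in daily returns, Theorem 3.1 is the relevant bound. Take $\alpha(\tau)=\gamma(2\tau-1)$ and $\beta(\tau)=0.9+0.09|2\tau-1|$, with $\omega$ bounded. Then $E[B/(1-C)]\approx17.316\gamma$ and $EB=\gamma/2$. Condition (1.2) gives stationarity for $\gamma\le0.0577$, and (3.2) excludes it for $\gamma\ge0.0633$. No criterion can extend the range of $\gamma$ by as much as ten percent.

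## 6 Conclusion and discussion

The tail memory of a stationary quantile GARCH(1,1) process obeys explicit bounds that hold for every persistence function. Measured by the largest tail memory it permits, the condition of Zhu et al. (2023) is asymptotically exact for small ARCH coefficients. For large ones it falls short by a factor tending to $ej_0^2/4$, and it never falls short by more.

Three questions remain open. At a fixed $a$, we have determined $m^*(a)$ only within a factor of $1.85$. We do not know whether $m^*(a)\log(1+a)\le j_0^2/4$ for all $a$. Finally, our proofs use the geometric form of the lag weights, and do not cover quantile GARCH$(p,q)$ models.

# Appendix

Section A defines the auxiliary objects. Section B proves the theorems and corollaries, and then states and proves the seven lemmas on which they rest.

## A Notation

### A.1 Impulse responses and finite designs

The *impulse response* of (2.1) is defined by
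$$R_0=1,\qquad R_t=B_t\sum_{j=1}^tC_t^{j-1}R_{t-j}.$$
It depends only on $U_1,\dots,U_t$ and is nondecreasing in every coefficient. Multiplying all $B_r$ and $C_r$ by $\rho$ multiplies $R_t$ by $\rho^t$.

A *design* consists of disjoint sets $\mathcal E_1,\dots,\mathcal E_n\subset(0,1)$ of measures $p_j>0$, together with numbers $b_j>0$ and $0<c_1\le\dots\le c_n<1$. Its coefficients are $(B,C)=(b_j,c_j)$ when $U\in\mathcal E_j$, and $B=0$ elsewhere. No monotonicity in $U$ is required.

For a design, put $f_i(t)=\sum_{r=0}^tc_i^{t-r}R_r$. Then $R_{t+1}=b_jf_j(t)$ when $U_{t+1}\in\mathcal E_j$. Hence $f(t)$ is a Markov chain on $\mathcal K=\{0<f_1\le\dots\le f_n\}$, with transition operator
$$\mathcal PF(f)=F(c\circ f)+\sum_jp_j\big\{F(c\circ f+b_jf_j\mathbf 1)-F(c\circ f)\big\},\tag{A.1}$$
where $c\circ f=(c_if_i)_i$ and $\mathbf 1=(1,\dots,1)$.

Let $\varphi_s(x)=x^s$ for $s>0$, and $\varphi_0(x)=\log x$. For $s>0$, we call $F$ a *test function of order $s$* if $F(f)/f_n^s$ lies between two positive constants on $\mathcal K$. For $s=0$ we require instead that $F(f)-\log f_n$ be bounded.

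### A.2 Iterated queues

Fix $\delta>0$ and $\theta\ge0$, and put $Z_0=0$. Given $Z_{k-1}$, define
$$Y_{k-1}=1+Z_{k-1},\qquad r_k(q)=\delta\int_0^\infty e^{qx}P(Y_{k-1}>x)\,dx.$$
If $r_k(\theta)\ge1$, stop and set $n(\delta,\theta)=k$. Otherwise put $Z_k=Z_{k-1}+Q_k$, where $Q_k$ is independent of $Q_1,\dots,Q_{k-1}$ and has the following law. With probability $\{1-r_k(0)\}r_k(0)^i$, $i\ge0$, it is a sum of $i$ independent variables with density $P(Y_{k-1}>x)/EY_{k-1}$ on $(0,\infty)$.

Summing a geometric series gives
$$Ee^{qQ_k}=\frac{1-r_k(0)}{1-r_k(q)}\qquad\text{whenever }r_k(q)<1.\tag{A.2}$$
Separating the first summand shows that, on $(0,\infty)$, the variable $Q_k$ has density
$$x\mapsto\delta\,P(0\le x-Q_k<Y_{k-1}).\tag{A.3}$$
By induction from (A.2) and continuity, for each $k<n(\delta,\theta)$ there is $\theta'>\theta$ such that
$$r_i(\theta')<1\ \text{ for all }i\le k,\qquad Ee^{\theta'Z_k}<\infty.\tag{A.4}$$

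We also use the Pollaczek–Khinchine theorem (Asmussen, 2003, Chapter VIII). Consider a random walk started at zero whose increments are distributed as $Y_{k-1}-\zeta/\delta$, with the two terms independent. The theorem states that if $\delta EY_{k-1}<1$, the all-time maximum of this walk has the law of $Q_k$.

For $n=n(\delta,\theta)<\infty$ and $z\in\mathbb R^n$, put
$$M(z)=\max_{1\le i\le n}\,(z_i+Z_{n-1}-Z_{i-1}),$$
and let $\iota(z)$ be the largest index attaining the maximum. Let $\Phi(x)=e^{\theta x}/\theta$ if $\theta>0$, and $\Phi(x)=x$ if $\theta=0$.

### A.3 Chains

Fix $\delta>0$, rates $\lambda_1\ge\dots\ge\lambda_k>0$ and a mesh $h\in(0,1]$. At each time $t\ge1$ toss $k$ coins, all independently, with coin $i$ showing heads with probability $1-e^{-h\delta\lambda_i}$. Time $t$ is *active* if some coin shows heads. Its *type* $i(t)$ is then the largest index of such a coin.

A *chain* to $t$ is a sequence $0=t_0<t_1<\dots<t_l=t$ in which $t_1,\dots,t_l$ are active. Its value is
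$$\sum_{r=1}^l\big\{1-h\lambda_{i(t_r)}(t_r-t_{r-1}-1)\big\}.$$
Let $X(t)$ be the largest value of a chain to $t$. Thus $X(0)=0$, and $X(t)=-\infty$ if $t\ge1$ is inactive.

## B Technical proofs

### B.1 Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** Put $\psi(x)=\min(x,x^s)$. Suppose that (3.1) fails, that is, $E[H\psi(B/b)]>1/b+1-s$. By approximation from below, there are $\rho>1$ and a design such that $B\ge\rho b_j$ and $C\ge\rho c_j$ on $\mathcal E_j$, and
$$u:=\sum_ju_j>\frac1b+1-s,\qquad\text{where}\quad u_j=\frac{p_j\psi(b_j/b)}{\log(1/c_j)}.$$

Apply Lemma B.3 with these $u_j$. Then $\nu_j=p_j\psi(b_j/b)$ and $EW=1/(u+s-1)<b$. Jensen's inequality gives $ED_j(W)\le D_j(b)$.

Next, $D_j(x)\ge\psi(x/b)D_j(b)$ for all $x>0$. For $x\le b$ this follows from concavity, and for $x\ge b$ from the monotonicity of $D_j(x)/x^s$. Therefore
$$F(f)-F(c\circ f)\le\sum_jp_j\psi(b_j/b)D_j(b)\le\sum_jp_jD_j(b_j)=\mathcal PF(f)-F(c\circ f).$$
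By Lemma B.2(i), $\mathrm S(s)$ fails. The bound on $m(a)$ follows on taking $s=0$ and $b=a$. ∎

**Proof of Theorem 3.2.** Partition $\{B>0\}$ finely according to the value of $C$, and discard null sets. For $\rho>1$ close to one, put
$$b_j=\rho a,\qquad c_j=\rho\sup_{\mathcal E_j}C<1,\qquad u_j=\frac{p_j}{(1-p)\log(1/c_j)}.$$
We can make $u=\sum_ju_j$ so close to $v$ that (3.3) holds with $u$ in place of $v$.

In the notation of Lemma B.3, $EW^s=\Gamma(1+s)\Gamma(u)/\Gamma(u+s)$. Since $c_1\ge\rho c_*$, we obtain $E(c_1W)^s\ge(\rho a)^s$. Jensen's inequality for the convex function $z\mapsto D_j(z^{1/s})$ gives $ED_j(c_1W)\ge D_j(b_j)$.

Here $\nu_j=p_j/(1-p)$, and $(1-e^{-\nu})/\nu\ge1/(1+\nu)=1-p$. The lower bound in (B.2) therefore yields
$$F(f)-F(c\circ f)\ge\sum_jp_jD_j(b_j).$$
Thus $\mathcal PF\le F$, and Lemma B.2(ii) applies. ∎

### B.2 Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** Suppose that $m(a)\log a>\kappa(s\log a)$. For $\rho\in(1,a)$, put $L=\log(a/\rho)$ and $\theta=sL$. By monotone convergence and the continuity of $\kappa$ on $(0,\infty)$, we can choose $\rho$ so that
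$$L\,E\big[I(B\ge a)/\log(\rho/C)\big]>\kappa(\theta).$$
Rounding $C/\rho$ down, we find finitely many disjoint sets $\mathcal G_l\subset\{B\ge a\}$ and numbers $c^{(l)}>0$ such that $C\ge\rho c^{(l)}$ on $\mathcal G_l$ and
$$\sigma:=\sum_l\frac{L\,P(\mathcal G_l)}{\log(1/c^{(l)})}>\kappa(\theta).$$

Cut each $\mathcal G_l$ into as many pieces of measure $\delta\log(1/c^{(l)})/L$ as possible. As $\delta\to0$, the total number of pieces is $\sigma/\delta+O(1)$. By Lemma B.4 it exceeds $n=n(\delta,\theta)$ for small $\delta$. Keeping $n$ of the pieces, we obtain a design with
$$b_j=e^L,\qquad c_j=e^{-L\lambda_j},\qquad p_j=\delta\lambda_j,\qquad\lambda_1\ge\dots\ge\lambda_n>0,$$
such that $B\ge\rho b_j$ and $C\ge\rho c_j$ on $\mathcal E_j$.

Use the coordinates $z_i=L^{-1}\log f_i$, and put $\Psi(z)=E\Phi(M(z))$. We have $z_n\le M(z)\le z_n+Z_{n-1}$. By (A.4), a positive multiple of $\Psi$ is therefore a test function of order $s$. In view of Lemma B.2(i), it suffices to prove $\mathcal P\Psi\ge\Psi$.

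On $\mathcal E_j$, coordinate $i$ of the next state is at least $\max(z_i-\lambda_i,z_j+1)$. At that vector, $M$ equals $\max\{M(z-\lambda),\,z_j+1+Z_{n-1}\}$. Hence (A.1) gives
$$\mathcal P\Psi(z)-\Psi(z-\lambda)\ge\sum_jp_jE\big[\Phi(z_j+1+Z_{n-1})-\Phi(M(z-\lambda))\big]^+.\tag{B.1}$$

For $w\in[0,1]$, the vector $z^w=z-w\lambda$ has nondecreasing coordinates. The function $w\mapsto M(z^w)$ is piecewise linear, with right derivative $-\lambda_{\iota(z^w)}$. By Lemma B.6,
$$\begin{aligned}\Psi(z)-\Psi(z-\lambda)&=\int_0^1\sum_j\lambda_jE\big[e^{\theta M(z^w)}I(\iota(z^w)=j)\big]dw\\&\le\sum_jp_j\int_0^1E\big[\Phi(z_j^w+1+Z_{n-1})-\Phi(M(z^w))\big]^+dw.\end{aligned}$$
Since $z_j^w\le z_j$ and $M(z^w)\ge M(z-\lambda)$, the last expression is at most the right side of (B.1). ∎

**Proof of Theorem 4.2.** By Lemma B.4, choose $\delta$ such that $k=n(\delta,\theta)-1$ satisfies $k\delta>x$. Take $\theta'$ from (A.4), and fix $\theta<\eta_1<\eta<\theta'$. Lemma B.7 provides rates $\lambda_1,\dots,\lambda_k$ and constants $\epsilon>0$ and $1\le K<\infty$ such that
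$$Ee^{\eta X(t)}\le Ke^{-\eta\epsilon ht}\qquad\text{for all }t\ge0\text{ and }h\in(0,1].$$

Put $L=\log a$ and $s=\eta_1/L$. Give times of type $j$ the coefficients $(B,C)=(a,e^{-hL\lambda_j})$, and give inactive times $B=0$. Then $R_t$ is the sum, over all chains to $t$, of $a$ raised to the value of the chain. Hence $R_t\le2^{N_t}e^{LX(t)}$, where $N_t$ counts the active times up to $t$.

The variable $N_t$ is binomial, with success probability at most $h\mu$, where $\mu=\delta\sum_j\lambda_j$. Hölder's inequality with $q=\eta/(\eta-\eta_1)$ gives
$$ER_t^s\le\big(E2^{qsN_t}\big)^{1/q}\big(Ee^{\eta X(t)}\big)^{\eta_1/\eta}\le K\exp\Big[ht\Big\{\frac{\mu(2^{qs}-1)}q-\eta_1\epsilon\Big\}\Big].$$
For $a\ge a_0$, where $a_0$ does not depend on $h$, we have $s\le1$ and the expression in braces is negative. Lemma B.1(ii) then gives $\mathrm S(s)$ for bounded $\omega$.

As $h\to0$, the probability $p_j$ of type $j$ satisfies $p_j/h\to\delta\lambda_j$. Therefore
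$$m(a)\log a=\sum_j\frac{p_j}{h\lambda_j}\to k\delta>x,\qquad e^{-hL\lambda_1}\to1.$$
Fix $h$ small enough that $m(a)\log a>x$ and $e^{-hL\lambda_1}\ge c_*$.

Finally, arrange the types symmetrically in $(0,1)$. Place the inactive levels around $1/2$, followed outwards by types $1,\dots,k$. Set $\alpha(\tau)=a\operatorname{sgn}(\tau-1/2)$ on the active levels. On the inactive levels set $\alpha=0$ and $\beta=e^{-hL\lambda_1}$. With $\omega(\tau)=\tau-1/2$, all four properties hold. ∎

### B.3 Proofs of Corollaries 4.1 and 4.2

Both proofs use the fact that $R_{t+1}=B_{t+1}\prod_{r=1}^t(c+B_r)$ when $\beta\equiv c$.

**Proof of Corollary 4.1.** Take $\omega$ bounded, $\beta\equiv c$ and $B\in\{0,a\}$ with $m(a)<1/\log(1+a/c)$. Then $E\log(c+B)<0$, so $E(c+B)^s<1$ for small $s>0$. Lemma B.1(ii) gives stationarity. Letting $c\to1$, we obtain $m^*(a)\ge1/\log(1+a)$.

By Theorem 3.1, $m^*(a)\log(1+a)\le(1+1/a)\log(1+a)$. This bound increases with $a$ and tends to one as $a\to0$. For $a>1$, Theorem 4.1 gives the decreasing bound $\kappa_0\log(1+a)/\log a$. Both bounds are below $1.85$ at $a=3$. Theorems 4.1 and 4.2 with $\theta=0$ give $m^*(a)\log a\to\kappa_0$ as $a\to\infty$.

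By (2.2), the ratio $m^*(a)/m^\circ(a)$ is at most $1+a\le1+e<e\kappa_0$ for $a\le e$. It is at most $e\kappa_0$ for $a\ge e$. The two limits of the ratio follow from those just proved. ∎

**Proof of Corollary 4.2.** For part 1 we may assume $\theta>0$, since $\kappa_*$ is continuous at zero. We have $p\le m(a)\log(1/c_*)\to0$. Hence $v\log a\to x$ in Theorem 3.2, uniformly over the models considered. The left side of (3.3) tends to $e^\theta$. Its right side is
$$\Big(1+\frac sv\Big)\frac{\Gamma(1+s)\Gamma(1+v)}{\Gamma(1+s+v)}\to1+\frac\theta x>e^\theta.$$

For part 2, we have $p=x\log(1/c_*)/\log a$. If $\theta>0$, then
$$\log E(c_*+B)^s=\frac{\log(1/c_*)}{\log a}\{x(e^\theta-1)-\theta+o(1)\}>0$$
for large $a$, so $ER_t^s\to\infty$. If $\theta=0$, then $E\log(c_*+B)\ge(x-1)\log(1/c_*)>0$. By the law of large numbers, $R_t$ is then not bounded in probability. Lemma B.1(i) completes the proof. ∎

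### B.4 Lemmas for Theorems 3.1–4.2

Lemmas B.1 and B.2 reduce stationarity to inequalities for test functions. Lemma B.3 concerns the gamma test function, and Lemmas B.4–B.6 concern the queues. Lemma B.7 supplies the examples.

**Lemma B.1.** *(i) Under $\mathrm S(0)$, the sequence $R_t$ is bounded in probability. Under $\mathrm S(s)$ with $s>0$, $\sup_tER_t^s<\infty$.*

*(ii) If $s\in(0,1]$, $EA^s<\infty$ and $\sum_tER_t^s<\infty$, then $\mathrm S(s)$ holds.*

**Lemma B.2.** *Let $F$ be a test function of order $s$ for a design, and let $\rho>1$.*

*(i) Suppose that $\mathcal PF\ge F$ on $\mathcal K$. Then $\mathrm S(s)$ fails for every model with $B\ge\rho b_j$ and $C\ge\rho c_j$ on each $\mathcal E_j$.*

*(ii) Suppose that $s\in(0,1]$ and $\mathcal PF\le F$ on $\mathcal K$. Then $\mathrm S(s)$ holds for every model with $EA^s<\infty$, with $B\le b_j/\rho$ and $C\le c_j/\rho$ on each $\mathcal E_j$, and with $B=0$ almost surely elsewhere.*

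**Lemma B.3.** *Fix a design, $s\in[0,1]$ and $u_1,\dots,u_n>0$. Put*
$$u=\sum_ju_j,\qquad\nu_j=u_j\log(1/c_j),\qquad\nu=\sum_j\nu_j.$$
*Let $G_j$ be independent gamma variables with shapes $u_j$ and unit scale. Let $W=\zeta/G'$, where $G'$ is gamma with shape $u+s$ and unit scale, independent of $\zeta$. Then $F(f)=E\varphi_s(\sum_jG_jf_j)$ is a test function of order $s$.*

*For $f\in\mathcal K$ and $x\ge0$, put $D_j(x)=F(c\circ f+xf_j\mathbf1)-F(c\circ f)$. Then*
$$\frac{1-e^{-\nu}}\nu\sum_j\nu_jED_j(c_1W)\le F(f)-F(c\circ f)\le\sum_j\nu_jED_j(W).\tag{B.2}$$
*Each $D_j$ is increasing and concave, with $D_j(0)=0$, and $D_j(x)/x^s$ is nondecreasing. If $s>0$, then $z\mapsto D_j(z^{1/s})$ is convex.*

**Lemma B.4.** *For $\theta>0$, equation (4.1) has a unique solution in $(0,\kappa_0)$, and this solution is continuous in $\theta$. For every $\theta\ge0$, $\delta\,n(\delta,\theta)\to\kappa(\theta)$ as $\delta\to0$.*

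**Lemma B.5.** *Let $d_1,d_2,\ldots\ge0$, and define $V_0=0$ and $V_k=(V_{k-1}+Q_k-d_k)^+$. For $k<n(\delta,\theta)$ and $x,y\ge0$,*
$$P(V_k>x+y)\le P(V_k>x)P(Y_k>y).$$

**Lemma B.6.** *Let $n=n(\delta,\theta)<\infty$ and $z_1\le\dots\le z_n$. For each $j\le n$,*
$$E\big[e^{\theta M(z)}I(\iota(z)=j)\big]\le\delta\,E\big[\Phi(z_j+1+Z_{n-1})-\Phi(M(z))\big]^+.\tag{B.3}$$

**Lemma B.7.** *Suppose that $\theta'>0$ and $r_i(\theta')<1$ for all $i\le k$. For each $N\ge2$ there are rates $\lambda_1\ge\dots\ge\lambda_k>0$, a number $\epsilon>0$ and a nonnegative, possibly infinite, random variable $Z^{(N)}$ with the following properties.*

*(i) For every $h\in(0,1]$, $\sup_{t\ge0}\{X(t)+\epsilon ht\}$ is stochastically at most $Z^{(N)}$.*

*(ii) As $N\to\infty$, $Z^{(N)}\to_dZ_k$, and $\limsup_NEe^{\eta Z^{(N)}}<\infty$ for every $\eta\in(0,\theta')$.*

**Proof of Lemma B.1.** By induction, any solution of (2.1) satisfies $|y_t|\ge A_0R_t$ for $t\ge0$. The variable $A_0$ is independent of $R_t$ and is positive with positive probability. This proves (i).

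For (ii), let $R^{(r)}$ be the impulse response computed from $U_{r+1},U_{r+2},\dots$, and define
$$|y_t|=\sum_{r\le t}A_rR^{(r)}_{t-r}.$$
By subadditivity and independence, $E|y_t|^s\le EA^s\sum_{i\ge0}ER_i^s<\infty$. Rearranging nonnegative terms shows that (2.1) holds. Attaching the sign of $U_t-1/2$ gives a stationary solution. ∎

**Proof of Lemma B.2.** Let $R_t$ be the response of the design. In (i), the response of the model is at least $\rho^tR_t$.

If $s>0$, then $EF(f(t))\ge F(\mathbf1)$. Thus $ER_{t+1}^s\ge p_nb_n^sEf_n(t)^s$ is bounded away from zero, and Lemma B.1(i) excludes $\mathrm S(s)$.

If $s=0$, then $F(f(t))$ is a submartingale. Its increments are bounded, because $c_n\le f_n(t+1)/f_n(t)\le1+\max_jb_j$. Azuma's inequality gives $P\{f_n(t)\ge\rho^{-t/2}\}\to1$. Since $U_{t+1}$ is independent of $f(t)$,
$$\liminf_tP\{\rho^{t+1}R_{t+1}\ge b_n\rho^{t/2}\}\ge p_n>0.$$
Lemma B.1(i) excludes $\mathrm S(0)$.

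In (ii), $EF(f(t))\le F(\mathbf1)$, so $ER_t^s$ is bounded. The response of the model is at most $\rho^{-t}R_t$, and Lemma B.1(ii) applies. ∎

**Proof of Lemma B.3.** Put $G=\sum_jG_j$. The inequalities $G_nf_n\le\sum_jG_jf_j\le Gf_n$ show that $F$ is a test function.

Let $T=\sum_jc_jG_jf_j$. The ratio $\bar T=T/G$ depends only on the proportions $G_j/G$, so it is independent of $G$. Hence
$$D_j(x)=EG^s\cdot E\{\varphi_s(\bar T+xf_j)-\varphi_s(\bar T)\}.$$
Monotonicity and concavity follow. For $s>0$, the quantity $(\bar T+z^{1/s}f_j)^s$ is the $\ell^{1/s}$ norm of $(\bar T^s,zf_j^s)$, and so is convex in $z$. Together with $D_j(0)=0$, this shows that $D_j(x)/x^s$ is nondecreasing. For $s=0$ that assertion is just monotonicity.

Weighting the law of $G$ by $G^s$ gives the law of $G'$. Consequently, for $\zeta$ independent of the $G_j$ and for $x\ge0$,
$$E\{\varphi_s(T+xf_j\zeta)-\varphi_s(T)\}=ED_j(xW).\tag{B.4}$$

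Next we use the identity
$$(1+q)^{-u_j}=(1+c_jq)^{-u_j}\exp\Big\{-u_j\int_{c_j}^1\Big(1-\frac1{1+qx}\Big)\frac{dx}x\Big\},\qquad q\ge0.$$
It says that $G_j$ has the law of $c_jG_j$ plus an independent compound Poisson variable (Lawrance, 1982). The latter has on average $\nu_j$ summands, each of the form $\xi\zeta$ with $\xi\in[c_j,1]$ independent of $\zeta$.

Thus $\sum_jG_jf_j$ has the law of $T$ plus an independent sum with a Poisson$(\nu)$ number of terms. With probability $\nu_j/\nu$, a given term has the form $f_j\xi\zeta$.

For the upper bound in (B.2), use the subadditivity of $x\mapsto\varphi_s(T+x)-\varphi_s(T)$, then $\xi\le1$ and (B.4). For the lower bound, retain only the first term, which is present with probability $1-e^{-\nu}$. Then use $\xi\ge c_1$ and (B.4). ∎

**Proof of Lemma B.4.** Put $J(x)=J_0(2\sqrt x)=\sum_i(-x)^i/(i!)^2$. This function decreases from one to zero on $[0,\kappa_0]$ and changes sign at $\kappa_0$. Define
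$$\Lambda(x,\theta)=\sum_{i,l\ge0}\frac{(-x)^i(-\theta)^l}{i!\,(i+l)!}.$$
Then $\Lambda(x,0)=J(x)$, $\Lambda(0,\theta)=e^{-\theta}$ and $\theta\,\partial_x\Lambda=\Lambda-J$. For $\theta>0$ it follows that
$$\theta e^{-x/\theta}\Lambda(x,\theta)=\theta e^{-\theta}-\int_0^xe^{-v/\theta}J(v)\,dv.\tag{B.5}$$
The right side is strictly decreasing on $[0,\kappa_0]$.

For $i\ge1$, the beta integral gives
$$\sum_{l\ge0}\frac{(-\theta)^l}{(i+l)!}=\int_0^1e^{-\theta(1-w)}\frac{w^{i-1}}{(i-1)!}\,dw.$$
Hence, for $\theta>0$,
$$e^\theta\Lambda(\kappa_0,\theta)=1+\int_0^1e^{\theta w}\frac d{dw}J(\kappa_0w)\,dw<1+J(\kappa_0)-J(0)=0.$$
So (4.1) has a unique root in $(0,\kappa_0)$, and the implicit function theorem gives its continuity. For every $\theta\ge0$, the function $\Lambda(\cdot,\theta)$ is positive on $[0,\kappa(\theta))$ and negative immediately to the right of $\kappa(\theta)$.

Now define entire functions by
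$$g_0(q)=e^{-q},\qquad g_k(q)=g_{k-1}(q)+\delta\,\frac{g_{k-1}(q)-g_{k-1}(0)}q.$$
Let $n=n(\delta,\theta)$ and $\pi_k=\prod_{i\le k}\{1-r_i(0)\}$. We claim that $g_k(q)=\pi_k/Ee^{qY_k}$ for $k<n$ and $q\le\theta$. This is clear for $k=0$. If it holds for $k-1$, then the formula $r_k(q)=\delta(Ee^{qY_{k-1}}-1)/q$ gives
$$g_k(q)=g_{k-1}(q)\{1-r_k(q)\},$$
where $q=0$ is covered by continuity. For $k<n$, (A.2) now proves the claim. For $k=n$, the display gives $g_n(\theta)\le0$. Thus $n$ is the first index $k$ with $g_k(\theta)\le0$.

The map $g\mapsto\{g(q)-g(0)\}/q$ shifts Taylor coefficients by one place. The binomial theorem therefore gives
$$g_k(\theta)=\sum_{i,l\ge0}\binom ki\frac{(-\delta)^i(-\theta)^l}{(i+l)!}.$$
By dominated convergence, $g_k(\theta)\to\Lambda(x,\theta)$ whenever $\delta\to0$ and $k\delta\to x\in[0,\infty)$. The signs of $\Lambda$ found above imply $\delta n\to\kappa(\theta)$. ∎

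**Proof of Lemma B.5.** Call a nonnegative variable $V$ *$Y$-dominated* if
$$P(V>x+y)\le P(V>x)P(Y>y)\qquad\text{for all }x,y\ge0.$$
For $V=Y$, this is the "new better than used" property of Barlow and Proschan (1975). We prove by induction, for all sequences $(d_i)$ at once, that $V_k$ is $Y_k$-dominated. The case $k=0$ is trivial.

Taking all $d_i=0$ in the induction hypothesis shows that $Z_{k-1}$ is $Y_{k-1}$-dominated. The same is then true of $Y_{k-1}=1+Z_{k-1}$. Indeed, for $x\ge1$ we use the property of $Z_{k-1}$, and for $x<1$ we use $P(Y_{k-1}>x)=1$. Integrating in $x$ shows that each summand of $Q_k$ is $Y_{k-1}$-dominated as well.

Form $V_{k-1}+Q_k$ in stages. First add $V_{k-1}$, and then add the summands of $Q_k$, stopping with probability $1-r_k(0)$ before each one. Condition on the stage at which the running total first exceeds $x$, and on the total before that stage. The overshoot is then stochastically at most $Y_{k-1}$. The remaining summands form an independent copy of $Q_k$.

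Hence $V_{k-1}+Q_k$ is $Y_k$-dominated. Subtracting $d_k\ge0$ and taking the positive part preserves this property. ∎

**Proof of Lemma B.6.** Put $Y=Y_{j-1}$ and
$$V=\max_{i\le j}\,(z_i-z_j+Z_{j-1}-Z_{i-1}).$$
This is the variable $V_{j-1}$ of Lemma B.5, with $d_i=z_{i+1}-z_i$. That lemma, with $x=0$, gives
$$P(V\le y<Y)\ge P(Y>y)-P(V>y)\ge P(V=0)P(Y>y),\qquad y\ge0.\tag{B.6}$$

Suppose first that $j=n$. Then $M(z)=z_n+V$, and $\iota(z)=n$ exactly when $V=0$. After division by $e^{\theta z_n}$, the left side of (B.3) is $P(V=0)$. The right side becomes
$$\delta\int_0^\infty e^{\theta y}P(V\le y<Y)\,dy\ge P(V=0)\,r_n(\theta)\ge P(V=0).$$

Now let $j<n$, and put $\Delta=\max_{i>j}\{z_i-z_j-(Z_{i-1}-Z_j)\}$. The term $i=j+1$ shows that $\Delta\ge0$. We have
$$M(z)=z_j+Z_{n-1}-Z_j+\max(V+Q_j,\Delta),$$
and $\iota(z)=j$ exactly when $V=0$ and $Q_j>\Delta$.

Condition on $Q_{j+1},\dots,Q_{n-1}$, which fixes $\Delta$, and divide both sides of (B.3) by $e^{\theta(z_j+Z_{n-1}-Z_j)}$. The pair $(V,Y)$ is independent of $Q_j$, so the left side becomes
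$$P(V=0)\,E\big[e^{\theta Q_j}I(Q_j>\Delta)\big].$$
By (B.6), the right side becomes
$$\delta\int_\Delta^\infty e^{\theta x}P(V\le x-Q_j<Y)\,dx\ \ge\ P(V=0)\int_\Delta^\infty e^{\theta x}\,\delta P(0\le x-Q_j<Y)\,dx.$$
By (A.3), the last integral equals $E[e^{\theta Q_j}I(Q_j>\Delta)]$. ∎

**Proof of Lemma B.7.** We use induction on $k$. For $k=0$, take $\epsilon=1$ and $Z^{(N)}=0$. Suppose that rates, $\epsilon$ and $Z^{(N)}$ have been found for $k-1$ types. With the convention $\lambda_0=1$, put
$$\lambda=\lambda_k=\min(\epsilon,\lambda_{k-1},1/N),\qquad\epsilon'=\lambda/N.$$

Let $T_0=0$, and let $T_1<T_2<\cdots$ be the times of type $k$. Their gaps are geometric and can be written as $T_l-T_{l-1}=\lceil\zeta_l/(h\delta\lambda)\rceil$, with independent $\zeta_l$. Since $\lambda$ is the smallest rate, inserting $T_l$ into a chain that jumps over it increases the value. For $T_i\le t<T_{i+1}$, we may therefore restrict attention to chains through $T_1,\dots,T_i$.

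Given the times $T_l$, the first $k-1$ coins in different gaps are independent. Extend the coins in each gap by fresh independent tosses. This gives independent copies of the model with $k-1$ types, started at $T_0,T_1,\dots$ and independent of $(\zeta_l)$. By the induction hypothesis, on an enlarged space the suprema in (i) for these copies are bounded by independent copies $Z_0',Z_1',\dots$ of $Z^{(N)}$. These can also be taken independent of $(\zeta_l)$.

Consider the part of a chain from $T_{l-1}$ to $T_l$. Let $T_{l-1}+r$, with $r\ge0$, be its last point before $T_l$. The value of this part is at most
$$Z_{l-1}'-\epsilon hr+1-h\lambda(T_l-T_{l-1}-r-1)\le Z_{l-1}'+1+\frac1N-h\lambda(T_l-T_{l-1}).$$
The part from $T_i$ to $t$ has value at most $Z_i'-\epsilon h(t-T_i)$. Adding these bounds and using $\epsilon'\le\epsilon$, we obtain
$$\sup_t\{X(t)+\epsilon'ht\}\le Z_0'+\sup_{i\ge0}\sum_{l=1}^i\xi_l,\qquad \xi_l=Z_l'+1+\frac1N-\Big(1-\frac1N\Big)\frac{\zeta_l}\delta.\tag{B.7}$$
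The law of the right side does not depend on $h$. We take it as the new $Z^{(N)}$, and take $\epsilon'$ as the new $\epsilon$. This proves (i).

As $N\to\infty$, $\xi_1\to_dY_{k-1}-\zeta/\delta$. For $0<\eta<\theta'$, the induction hypothesis at a slightly larger exponent gives uniform integrability. Hence
$$Ee^{\eta\xi_1}\to\frac{\delta\,Ee^{\eta Y_{k-1}}}{\delta+\eta}<1,$$
where the inequality is equivalent to $r_k(\eta)<1$. So $Ee^{\eta\xi_1}\le\gamma$ for some $\gamma<1$ and all large $N$.

The supremum of the random walk in (B.7) then has exponential moment of order $\eta$ at most $1/(1-\gamma)$. Moreover, the probability that some partial sum beyond index $i$ is positive is at most $\gamma^{i+1}/(1-\gamma)$, uniformly in large $N$. The supremum therefore converges in distribution to that of the limiting walk, which has the law of $Q_k$ by the Pollaczek–Khinchine theorem. Since $Z_0'$ is independent of the walk and $Z_0'\to_dZ_{k-1}$, part (ii) follows. ∎
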